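# SOC-monotone and SOC-convex functions on non-symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-term spectral factorization of the second-order cone (SOC) can be imitated on any proper cone $K\subset\mathbb R^n$, once an interior point and one vector on each boundary ray are chosen. For $n\ge3$ and every such choice, we determine all functions on an open interval that are monotone or convex with respect to $K$. No regularity is assumed. Non-affine monotone functions exist exactly when the spectral values obey an inverse-cube law along lines and their sum is convex or concave. For non-affine convex functions the sum must be convex. When $n\ge4$, these conditions force $K$ to be linearly isomorphic to the SOC. When $n=3$, they do not. If the cross-section of the dual cone determined by the interior point is a positively curved oval with a $C^4$ support function, then a factorization making $\sqrt t$ and $\ln t$ monotone and concave exists if and only if this oval has positive affine curvature.

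**Keywords** Second-order cone · Non-symmetric cone · SOC-monotone function · SOC-convex function · Affine curvature

**Mathematics Subject Classification** 26A48 · 26A51 · 52A10 · 53A15 · 90C25

## 1 Introduction

Let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$ be the second-order cone and let $e=(1,0)$. Every vector has a factorization

$$x=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_{1,2}=x_1\mp\|x_2\|,\qquad u^{(1)}+u^{(2)}=e. \tag{1}$$

Applying a real function $f$ to $\lambda_1$ and $\lambda_2$ produces a vector-valued map. Following Chen [2], $f$ is called *SOC-monotone* or *SOC-convex* if this map is monotone or convex in the order of $\mathcal K^n$ for every $n$. Chen, Chen, Pan and Zhang [3] identified these properties, for sufficiently differentiable $f$, with $2$-matrix monotonicity and convexity; see also [12]. They pointed out that functions with both kinds of behavior, such as the SOC-monotone and SOC-concave function $\ln(1+t)$, are the ingredients of augmented Lagrangian methods over $\mathcal K^n$.

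Formula (1) uses only the plane spanned by $e$ and $x$, so it can be written down for other cones. Let $K\subset\mathbb R^n$, $n\ge3$, be a proper cone (closed, convex, pointed and solid), and fix $e\in\operatorname{int}K$. In suitable linear coordinates,

$$e=(1,0),\qquad K=\{(x_1,x_2):p(x_2)\le x_1\},$$

where $p$ is convex, positively homogeneous and positive away from $0$. Choose one nonzero vector on each boundary ray of $K$. The chosen vectors have the form $(p(\xi),\xi)/q(\xi)$, where $q$ is positively homogeneous and positive away from $0$. We do not assume that $q$ is continuous. For $x_2\neq0$, put

$$\lambda_1=x_1-p(x_2),\quad \lambda_2=\lambda_1+q(x_2),\quad u^{(2)}=\frac{(p(x_2),x_2)}{q(x_2)},\quad u^{(1)}=e-u^{(2)}. \tag{2}$$

For $x_2=0$, put $\lambda_1=\lambda_2=x_1$. Then $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$, and $x\in K$ if and only if $\lambda_1\ge0$. We call (2) a *two-term factorization* of $K$. The SOC corresponds to $p=\|\cdot\|$ and $q=2p$. Other instances are the factorization of circular cones in [16] and, up to normalization, that of $p$-order cones in [9].

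For a function $f$ on an open interval $J$, define

$$f^K(x)=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}\quad(\lambda_1,\lambda_2\in J),\qquad f^K(te)=f(t)e.$$

We call $f$ *$K$-monotone* if $x\preceq y$ implies $f^K(x)\preceq f^K(y)$, where $x\preceq y$ means $y-x\in K$. We call $f$ *$K$-convex* if

$$f^K(\theta x+(1-\theta)y)\preceq\theta f^K(x)+(1-\theta)f^K(y)\qquad(0\le\theta\le1)$$

whenever all three values are defined. Both notions depend on the factorization. Our question is the following.

*Which cones have a two-term factorization with a non-affine monotone or convex function, and what are these functions?*

The closest earlier work concerns circular cones. Their convex functions were characterized by Zhou, Chen and Hung [18], and their monotone functions were studied by Zhou and Chen [17]. In both papers the angle of the cone matters. Circular cones, however, are linear images of $\mathcal K^n$. Korányi [6] treated monotone functions on symmetric cones. Decompositions of other kinds for the power and exponential cones appear in [8] and are not considered here.

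Several rigidity theorems suggest that the answer should involve only symmetric cones. Walsh [15] proved that a cone is symmetric if its interior has an order anti-automorphism homogeneous of degree $-1$, and Roelands and Tiersma [13] extended this to infinite dimensions. Jenčová and Pulmannová [5] showed that a generalized spin factor is a JB-algebra only when the underlying norm is Euclidean. For our question, this expectation turns out to be right in dimensions $n\ge4$ and wrong in dimension three.

To state the answer, write $\lambda_1+\lambda_2=2x_1+T(x_2)$, where $T=q-2p$. We say that the factorization obeys the *inverse-cube law* if, on every line in $\mathbb R^{n-1}$ missing the origin, $p$ is of class $C^2$ and

$$q^3p''\ \text{ is a positive constant.} \tag{3}$$

Equivalently, $\lambda_1''=-C/(\lambda_2-\lambda_1)^3$. For the SOC, this is the familiar two-particle Calogero–Moser repulsion of eigenvalues [10]. For $\varepsilon=\pm1$, the factorization has *type $\varepsilon$* if it obeys (3) and $\varepsilon T$ is convex. Theorems 3.1 and 4.1 give the following complete list.

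| Factorization | $K$-monotone functions | $K$-convex functions |
|---|---|---|
| both types (only the SOC factorization) | SOC-monotone | SOC-convex |
| type $+$ only | concave and SOC-monotone | SOC-convex |
| type $-$ only | convex and SOC-monotone | affine |
| neither type | nondecreasing affine | affine |

In Section 5 we find all factorizations of either type. For $n\ge4$ they form a one-parameter family on the SOC. For $n=3$ they exist on an infinite-dimensional family of cones, and the type is decided by the affine curvature of an oval. Section 6 contains an explicit non-symmetric cone on which $\sqrt t$ and $\ln t$ are monotone and concave.

Throughout, $K^*$ is the cone of linear functionals that are nonnegative on $K$. A linear map is *positive* if it maps $K$ into $K$. Divided differences are abbreviated as $[12]=f[\lambda_1,\lambda_2]$, $[112]=f[\lambda_1,\lambda_1,\lambda_2]$, and so on.

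## 2 Preliminaries

This section collects the reductions and derivative formulas used later. We begin with two consequences of the definitions.

**(P1)** The $K$-monotone functions are closed under nonnegative linear combinations, pointwise limits and substitutions $t\mapsto at+b$ with $a>0$. So are the $K$-convex functions. Restriction to $\mathbb Re$ shows that they are nondecreasing and convex, respectively. Their mollifications by smooth even probability densities of small support therefore belong to the same class, on slightly smaller intervals.

**(P2)** Any two vectors lie in a subspace $\mathbb R\times\Pi$ with $\dim\Pi=2$. The factorization restricts to this subspace, $f^K$ maps into it, and each type is inherited. In particular, SOC-monotonicity and SOC-convexity may be tested in any one dimension $n\ge3$.

We use three criteria for $f\in C^\infty(J)$. They are Theorem 3.1, Theorem 4.1 with (41), and Corollary 4.3 of [3]; the last rests on [4].

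**(S1)** $f$ is SOC-monotone if and only if $\begin{bmatrix}[11]&[12]\\ [12]&[22]\end{bmatrix}$ is positive semidefinite for all $\lambda_1,\lambda_2\in J$.

**(S2)** $f$ is SOC-convex if and only if $\begin{bmatrix}[111]&[112]\\ [112]&[122]\end{bmatrix}$ is positive semidefinite for all $\lambda_1,\lambda_2\in J$, in either order.

**(S3)** If $f''>0$, then $f$ is SOC-convex if and only if $3f''f^{(4)}\ge4(f''')^2$.

**Lemma 2.1** *Suppose that (3) holds and $q=\nu p+\ell$, with $\nu$ constant and $\ell$ linear. After a linear change of coordinates fixing $e$, we have $p=\|\cdot\|$ and $q=\nu\|\cdot\|$. In particular, a factorization has both types if and only if it is (1) in suitable coordinates.*

*Proof* Evaluation at $\pm\xi$ gives $\nu>0$. On a line missing the origin, $q''=Cq^{-3}$, so

$$(q^2)'''=2qq'''+6q'q''=0.$$

By continuity, $q^2$ is a polynomial of degree at most two on every line. It is therefore a polynomial, and by homogeneity a positive definite quadratic form. Choose $B$ with $\|B\xi\|=q(\xi)/\nu$ and use the coordinates $(x_1+\ell(x_2)/\nu,\,Bx_2)$.

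If the factorization has both types, then $T$ is linear and $\nu=2$. Conversely, $p=\|\cdot\|$ and $q=2p$ satisfy (3) and $T=0$. □

For the rest of this section, let $n=3$ and let the factorization have one of the two types. Then $q=T+2p$ is locally Lipschitz, and $p$ is differentiable away from $0$.

Let $\xi$ be a point of differentiability of $q$ with $q(\xi)=1$. Almost every ray contains such a point. Choose $w\ne0$ with $\nabla q(\xi)^Tw=0$, scaled so that $\frac{d^2}{dt^2}p(\xi+tw)|_{t=0}=2$. The vectors

$$u^{(2)}=(p(\xi),\xi),\qquad u^{(1)}=e-u^{(2)},\qquad v=(\nabla p(\xi)^Tw,\,w)$$

form a basis of $\mathbb R^3$. We write

$$\Phi(\alpha,\beta,\gamma)=\Phi\left(\begin{bmatrix}\alpha&\gamma\\ \gamma&\beta\end{bmatrix}\right)=\alpha u^{(1)}+\beta u^{(2)}+\gamma v .$$

**Proposition 2.1** *Let $f\in C^\infty(J)$, $x=\Phi(\lambda_1,\lambda_2,0)$ with $\lambda_1<\lambda_2$ in $J$, $h=\Phi(\alpha,\beta,\gamma)$, and $F(t)=f^K(x+th)$.*

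(a) *The derivative of $f^K$ at $x$ maps $h$ to $\Phi([11]\alpha,[22]\beta,[12]\gamma)$.*

(b) *Let $T''$ denote the second derivative of $T(x_2+th_2)$. Then*

$$F''=2\Phi(Z)+(\lambda_2-\lambda_1)[122]\,T''u^{(2)}, \tag{4}$$

*where*

$$Z=\begin{bmatrix}[111]\alpha^2&[112]\alpha\gamma\\ [112]\alpha\gamma&[122]\gamma^2\end{bmatrix}+\begin{bmatrix}[112]\gamma^2&[122]\beta\gamma\\ [122]\beta\gamma&[222]\beta^2\end{bmatrix}.$$

*If $x_2,h_2$ are independent, (4) is an identity of measures in $t$, with all quantities evaluated at the running point. If $T$ has a second-order Taylor expansion at $\xi$, then (4) holds at $t=0$ for the second-order Taylor coefficients, and $T''$ is $\gamma^2$ times a number independent of $h$.*

(c) *If $\beta_\tau\to\beta>0$ as $\tau\downarrow0$, then*

$$\lambda_1\big(\Phi(\alpha\tau^2,\beta_\tau,\gamma\tau)\big)=\tau^2(\alpha-\gamma^2/\beta)+o(\tau^2).$$

*Proof* By homogeneity,

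$$p(a\xi+bw)=ap(\xi)+b\nabla p(\xi)^Tw+b^2/a+o(b^2)\qquad(b\to0),$$

locally uniformly in $a>0$. This proves (c). Since $h_2=(\beta-\alpha)\xi+\gamma w$, it also gives, along $x+th$,

$$\lambda_1'=\alpha,\qquad\lambda_2'=\beta,\qquad \lambda_1''=-\frac{2\gamma^2}{\lambda_2-\lambda_1},\qquad\lambda_2''=T''-\lambda_1''.$$

The same homogeneity argument, applied to $T$, gives the last assertion of (b).

Now $f^K(x)=f(\lambda_1)e+c\,(x-\lambda_1e)$ with $c=[12]$. Hence

$$F'=[11]\alpha e+c'(\lambda_2-\lambda_1)u^{(2)}+c\,(h-\alpha e),$$

$$F''=\big(2[111]\alpha^2+([11]-[12])\lambda_1''\big)e+c''(\lambda_2-\lambda_1)u^{(2)}+2c'(h-\alpha e).$$

Here $h-\alpha e=(\beta-\alpha)u^{(2)}+\gamma v$, $c'=[112]\alpha+[122]\beta$, and

$$c''=2[1112]\alpha^2+2[1122]\alpha\beta+2[1222]\beta^2+[112]\lambda_1''+[122]\lambda_2''.$$

Substitution and the recursion for divided differences yield (a) and (4). The calculation is valid for measures because $F$ is a smooth function of $(t,\lambda_1,\lambda_2)$, while $\lambda_1$ is $C^2$ and $\lambda_2$ is locally Lipschitz with a derivative of locally bounded variation. □

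## 3 Characterizations of $K$-monotone functions

Let $Q=f^K$ for $f(t)=t^2$. We will reduce both monotonicity and convexity to the condition

$$\varepsilon\,\phi\big(Q(x+h)-Q(x)\big)\le0\quad\text{whenever }x\in\mathbb R^n,\ h\in K,\ \phi\in K^*,\ \phi(h)=0. \tag{$Q_\varepsilon$}$$

Passing from monotone functions to infinitesimal generators in this way is an idea of Loewner [7]. The main work is the next lemma, in which all regularity has to be extracted from the inequality itself.

**Lemma 3.1** *A two-term factorization satisfies $(Q_\varepsilon)$ if and only if it has type $\varepsilon$.*

*Proof* Up to scaling, the nonzero pairs $(h,\phi)$ in $(Q_\varepsilon)$ are

$$h=(p(\eta),\eta),\qquad\phi(x)=x_1-\ell(x_2),\qquad \eta\neq0,\quad\ell\in\partial p(\eta).$$

Put $A=p-\ell\ge0$ and $V=A(q-A)$. Since $\phi(x)=\lambda_1+A(x_2)$, we have $\phi(Q(x))=\phi(x)^2+V(x_2)$. Thus $(Q_\varepsilon)$ says that

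$$s\mapsto\varepsilon V(\xi+s\eta)\ \text{ is nonincreasing for all }\xi,\eta,\ell. \tag{5}$$

On a parametrized line missing the origin, write $p(t)$ and $q(t)$ for the restrictions. Set

$$A_s(t)=p(t)-p(s)-p'(s)(t-s),\qquad W_s(t)=\frac{A_s(t)\,(q(t)-A_s(t))}{(t-s)^2},$$

where $p'$ is the right derivative. Every subgradient on the line comes from a subgradient of $p$, and $V(\eta+t\xi)/t^2=V(\xi+\eta/t)$ for $t>0$. So (5) implies that

$$\varepsilon W_s\ \text{ is nonincreasing for }t<s\text{ and nondecreasing for }t>s. \tag{6}$$

We first assume (5) and proceed in four steps.

*Step 1: $q$ is locally Lipschitz on each plane through the origin, away from $0$.* Fix a unit vector $\zeta_0$ in the plane. Take $\eta_1,\eta_2$ in the plane close to $-\zeta_0$, on opposite sides of $\mathbb R\zeta_0$, and take $\ell_i\in\partial p(\eta_i)$. Subgradients of $p$ are bounded and $\ell_i(\eta_i)>0$, so the corresponding functions $A^{(i)}$ are positive near $\zeta_0$.

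By (5), the functions $M_i(\zeta)=V^{(i)}(\zeta)/\det(\zeta,\eta_i)^2$, which are homogeneous of degree zero, are monotone in the polar angle near $\zeta_0$. One is nondecreasing and the other is nonincreasing. In particular, both are locally bounded. On the unit circle near $\zeta_0$,

$$q=A^{(i)}+a_iM_i,\qquad a_i=\det(\zeta,\eta_i)^2/A^{(i)}>0,$$

with $A^{(i)}$ and $a_i$ Lipschitz. One of these two representations bounds the difference quotients of $q$ from below, and the other bounds them from above.

*Step 2: on each line missing the origin, $\mu=p''$ is a positive, locally Lipschitz function.* Initially $\mu$ is only a nonnegative measure. Let $p$ and $q$ be differentiable at $t$. Using $(t-s)A_s'(t)=A_s(t)+A_t(s)$, we find

$$E(t,s):=(t-s)^3W_s'(t)=q(t)A_t(s)-\big[q(t)+(s-t)q'(t)+2A_t(s)\big]A_s(t).$$

By (6), $\varepsilon E(t,s)\ge0$ for all $s\neq t$. Work in a compact interval, and let $C$ denote constants depending on it. There $q$ is bounded below, $q'$ is bounded, and $A_t(s)=O(|t-s|)$. Applying the inequality to both $(t,s)$ and $(s,t)$ gives

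$$|A_t(s)-A_s(t)|\le C|t-s|\,\big(A_t(s)+A_s(t)\big)$$

whenever $p$ and $q$ are differentiable at both points. With $s=m-\delta$ and $t=m+\delta$, this reads

$$\left|\int_{m-\delta}^{m+\delta}(r-m)\,d\mu(r)\right|\le C\delta^2\mu([m-\delta,m+\delta])\qquad\text{for a.e. }m.$$

Let $\psi$ be a smooth test function. By Fubini's theorem,

$$\int\psi(m)\int_{m-\delta}^{m+\delta}(r-m)\,d\mu(r)\,dm=-\tfrac23\delta^3\int\psi'\,d\mu+O(\delta^4).$$

Dividing by $\delta^3$ and letting $\delta\downarrow0$, we obtain $|\int\psi'\,d\mu|\le C\int|\psi|\,d\mu$. Thus $\mu'$ is a measure with $|\mu'|\le C\mu$. It follows that $\mu$ has a locally bounded density, and then that this density is locally Lipschitz. By Gronwall's inequality, it is either positive everywhere or identically zero.

In the second case, $p$ is linear on an open half-plane. In the same plane, every nonparallel line missing $0$ meets this half-plane, so $p$ is affine on each such line by the dichotomy just proved. By continuity, $p$ is affine on a line through $0$. This contradicts $p(\xi)+p(-\xi)>0$.

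*Step 3: the inverse-cube law.* At almost every $t$, both $q$ and $\mu$ are differentiable. With $s=t+\delta$,

$$A_t(s)=\tfrac12\mu\delta^2+\tfrac16\mu'\delta^3+o(\delta^3),\qquad A_s(t)=\tfrac12\mu\delta^2+\tfrac13\mu'\delta^3+o(\delta^3).$$

Therefore

$$E(t,s)=-\tfrac16(q\mu'+3q'\mu)\delta^3+o(\delta^3).$$

Since $\varepsilon E\ge0$ for both signs of $\delta$, we get $(q^3\mu)'=0$ almost everywhere. This proves (3).

*Step 4: $\varepsilon T$ is convex.* We have $W_s(t)\to q(s)\mu(s)/2$ as $t\to s$. By (6),

$$\varepsilon\big(W_s(s+\delta)-q(s)\mu(s)/2\big)\ge0.$$

Put $g=\ln q$ and $X_z=g(s+\delta)-g(s)-3\big(g(s+z\delta)-g(s)\big)$. We have $A_s(s+\delta)=\delta^2\int_0^1(1-z)\mu(s+z\delta)\,dz$. Dividing the last inequality by $\delta^2q(s)\mu(s)$ and using (3) therefore gives

$$\varepsilon\left[\frac1{\delta^2}\int_0^1(1-z)(\exp X_z-1)\,dz-\frac{A_s(s+\delta)^2}{\delta^4q(s)\mu(s)}\right]\ge0. \tag{7}$$

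Since $g$ is locally Lipschitz, $\exp X_z-1=X_z+X_z^2/2+O(\delta^3)$. Also,

$$\int_0^1(1-z)(1-3z)\,dz=0,\qquad\int_0^1(1-z)(1-3z^2)\,dz=\int_0^1(1-z)(1-3z)^2\,dz=\tfrac14 .$$

As $\delta\to0$, the contribution of $X_z$ to (7) tends to $g''/8$ as a distribution in $s$. The contribution of $X_z^2/2$ tends to $(g')^2/8$ by dominated convergence. Hence

$$\varepsilon\big(g''+(g')^2-2\mu/q\big)\ge0 .$$

In particular, $g''$ is a measure, and $q''=q\,(g''+(g')^2)$. Thus $\varepsilon(q''-2p'')\ge0$ on every line missing the origin. By continuity on planes, $\varepsilon T$ is convex on the remaining lines too.

*The converse.* Suppose that the factorization has type $\varepsilon$. Let $\xi,\eta$ be independent, and regard $A$ and $V$ as functions of $t\geq 0$ on the line $\eta+t\xi$. Then $A(0)=A'(0)=0$ and $A''=\mu$. As measures,

$$V''=A\,T''+Y,\qquad Y=\mu q+2A'(q'-A').$$

By (3),

$$Y'=(\mu'q+3\mu q')+2A'T''=2A'T''.$$

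Since $Y(0+)=q(0)\mu(0)$ and $V(0)=V'(0+)=0$, two integrations give

$$V(t)=\tfrac12q(0)\mu(0)t^2+\int_{(0,t)}\big[(t-r)A(r)+(t-r)^2A'(r)\big]\,dT'(r).$$

With $z=\max(1-r/t,0)$, this becomes

$$\frac{V(t)}{t^2}=\frac{q(0)\mu(0)}2+\int_{(0,\infty)}\Big[zA(r)+z^2\big(rA'(r)-A(r)\big)\Big]\frac{dT'(r)}r .$$

Both $A$ and $rA'-A$ are nonnegative, $z$ is nondecreasing in $t$, and $\varepsilon\,dT'\ge0$. So $\varepsilon V(t)/t^2$ is nondecreasing. This gives $\varepsilon V(\xi+\eta)\le\varepsilon V(\xi)$ for independent $\xi,\eta$, and by continuity for all $\xi$. Hence (5) holds. □

In the setting of Proposition 2.1, define linear maps by

$$P_1\Phi(\alpha,\beta,\gamma)=\alpha u^{(1)},\qquad P_2\Phi(\alpha,\beta,\gamma)=\beta u^{(2)},\qquad R_\rho\Phi(\alpha,\beta,\gamma)=\Phi(\rho\alpha,\beta/\rho,\gamma).$$

**Lemma 3.2** *Let $n=3$.*

(a) *In type $+$, the maps $P_1$ and $R_\rho$ $(\rho\ge1)$ are positive, and $\Phi(H)\in K$ for every positive semidefinite $H$.*

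(b) *In type $-$, the maps $P_2$ and $R_\rho$ $(0<\rho\le1)$ are positive.*

*Proof* By Proposition 2.1(a), the derivative of $Q$ at $u^{(2)}-u^{(1)}$ is $-2N$, where $N=P_1-P_2$. Lemma 3.1 then gives $\varepsilon\phi(Nh)\ge0$ whenever $h\in K$, $\phi\in K^*$ and $\phi(h)=0$. By the theorem of Schneider and Vidyasagar [14], this condition is equivalent to positivity of $\exp(t\varepsilon N)$ for all $t\ge0$. Since $R_\rho=\exp(N\ln\rho)$, the claims about $R_\rho$ follow. Moreover,

$$P_1=\lim_{\rho\to\infty}\rho^{-1}R_\rho,\qquad P_2=\lim_{\rho\to0}\rho R_\rho.$$

Finally, suppose that $\beta>0$ and $\alpha\beta>\gamma^2$. Proposition 2.1(c) shows that $\Phi(\alpha\tau^2,\beta,\gamma\tau)\in K$ for small $\tau>0$. In type $+$, applying $\tau^{-1}R_{1/\tau}$ gives $\Phi(\alpha,\beta,\gamma)\in K$. The semidefinite case follows by taking limits. □

**Theorem 3.1** *Let $K\subset\mathbb R^n$, $n\ge3$, be a proper cone with a two-term factorization, and let $f$ be a non-affine function on an open interval. Then $f$ is $K$-monotone if and only if it is SOC-monotone and one of the following holds:*

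(i) *the factorization has type $+$ and $f$ is concave;*

(ii) *the factorization has type $-$ and $f$ is convex;*

(iii) *the factorization has both types.*

*Proof* Suppose that $f$ is $K$-monotone. For any mollification $g$ of $f$ and any fixed $x$,

$$g^K(t_0e+\delta x)=g(t_0)e+\delta g'(t_0)x+\tfrac12\delta^2g''(t_0)Q(x)+O(\delta^3)\qquad(\delta\downarrow0).$$

Comparing $x$ with $x+h$, for $h,\phi$ as in $(Q_\varepsilon)$, gives

$$g''(t_0)\,\phi\big(Q(x+h)-Q(x)\big)\ge0. \tag{8}$$

If all mollifications are convex, then their limit $\frac12(f(t+)+f(t-))$ is convex, hence continuous, and so equals the monotone function $f$. Consequently, if $f$ is not convex, some $g''(t_0)$ is negative, and (8) with Lemma 3.1 gives type $+$. Similarly, if $f$ is not concave, we obtain type $-$. So one of (i)–(iii) holds.

In case (iii), the two notions of monotonicity agree by Lemma 2.1. In cases (i) and (ii), $f$ is continuous. By (P1), we may then prove both remaining implications for smooth $f$, and, after adding a small multiple of $t$, with $f'>0$. By (P2), we may take $n=3$. Write $a=[11]$, $b=[22]$, $c=[12]$, and let

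$$M\Phi(\alpha,\beta,\gamma)=\Phi(a\alpha,b\beta,c\gamma)$$

be the derivative of $f^K$.

If $f$ is $K$-monotone, then $M$ is positive. For $\alpha>1$ and small $\tau>0$, Proposition 2.1(c) gives $\Phi(\alpha\tau^2,1,\tau)\in K$. Hence $\Phi(a\alpha\tau^2,b,c\tau)\in K$, and the same proposition gives $ab\alpha\ge c^2$. Letting $\alpha\downarrow1$ and using (S1), we see that $f$ is SOC-monotone.

Conversely, let $f$ be SOC-monotone, so that $c\le\sqrt{ab}$.

- In case (i), $b\le c\le a$. Thus $M$ is a convex combination of $bI+(a-b)P_1$ and $\sqrt{ab}\,R_{\sqrt{a/b}}$.
- In case (ii), $a\le c\le b$. Thus $M$ is a convex combination of $aI+(b-a)P_2$ and $\sqrt{ab}\,R_{\sqrt{a/b}}$.

By Lemma 3.2, $M$ is positive in both cases. The locally Lipschitz map $f^K$ therefore has a positive derivative almost everywhere. Mollifying it in $\mathbb R^3$ shows that $f^K(x)\preceq f^K(y)$ whenever $x\preceq y$ and the segment from $x$ to $y$ lies in the open set $\operatorname{dom}f^K$.

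This last condition is automatic. In type $+$, $\lambda_1$ is concave and $\lambda_2=2x_1+T-\lambda_1$ is convex, so the domain is convex. In type $-$, positivity of $P_2$ means that the differential of $\lambda_2$ lies in $K^*$ almost everywhere. Then $\lambda_2$, like $\lambda_1$, preserves the order, and the segment again stays in the domain. □

## 4 Characterizations of $K$-convex functions

For convexity only type $+$ occurs, and in that type no SOC-convex function is lost.

**Theorem 4.1** *Let $K\subset\mathbb R^n$, $n\ge3$, be a proper cone with a two-term factorization, and let $f$ be a non-affine function on an open interval. Then $f$ is $K$-convex if and only if it is SOC-convex and the factorization has type $+$.*

*Proof* Let $f$ be $K$-convex. It is convex and non-affine, so some mollification $g$ has $g''(t_0)>0$ at some point. Since

$$t^2=\lim_{\delta\downarrow0}\frac{2\big(g(t_0+\delta t)-g(t_0)-\delta tg'(t_0)\big)}{\delta^2g''(t_0)},$$

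the function $t^2$ is $K$-convex on $\mathbb R$.

Let $h,\phi$ be nonzero and as in $(Q_+)$. Then $\lambda_1(h)=0$, so $Q(h)=\lambda_2(h)h$ and $\phi(Q(h))=0$. Write $x+h=(1-\theta)\frac{x}{1-\theta}+\theta\frac h\theta$. Convexity and homogeneity give

$$\phi(Q(x+h))\le\frac{\phi(Q(x))}{1-\theta}.$$

Letting $\theta\downarrow0$ proves $(Q_+)$. By Lemma 3.1, the factorization has type $+$.

To show that $f$ is SOC-convex, we may take $n=3$. After mollifying and adding a small multiple of $t^2$, we may also assume that $f$ is smooth and $f''>0$. Choose $\xi$ at which the convex function $T$ has a second-order expansion, and apply (4) with $h=\Phi(0,1,\tau)$. Since $F(t)+F(-t)-2F(0)\in K$, we obtain

$$\Phi\big([112]\tau^2,\ [222]+O(\tau^2),\ [122]\tau\big)\in K.$$

Proposition 2.1(c) now gives $[112][222]\ge[122]^2$ for $\lambda_1<\lambda_2$. The recursion for divided differences shows that

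$$[112][222]-[122]^2=(\lambda_2-\lambda_1)^2\big([222][11222]-[1222]^2\big).$$

Letting $\lambda_1\uparrow\lambda_2$, we get $3f''f^{(4)}\ge4(f''')^2$. By (S3), $f$ is SOC-convex.

Conversely, assume type $+$ and let $f$ be SOC-convex. Again we may take $n=3$ and $f$ smooth. By (S2), both summands of $Z$ in (4) are positive semidefinite, so $\Phi(Z)\in K$ by Lemma 3.2(a). Also $[122]\ge0$, $T''\ge0$ and $u^{(2)}\in K$. Hence $(\phi\circ F)''\ge0$ for every $\phi\in K^*$.

The domain of $f^K$ is convex, as shown in Section 3. We have thus proved the convexity inequality for $x,y$ with $x_2,y_2$ independent. Continuity gives the general case. □

**Corollary 4.1** *For a two-term factorization in dimension $n\ge3$, the following are equivalent:*

(a) *the factorization has type $+$;*

(b) *some non-affine function is $K$-convex;*

(c) *any one of $\sqrt t$, $\ln t$, $-1/t$ is $K$-monotone on $(0,\infty)$;*

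(d) *all three functions in* (c) *are $K$-monotone and $K$-concave on $(0,\infty)$.*

*Proof* These functions are SOC-monotone and SOC-concave by [3, Propositions 5.1 and 5.2]. Apply Theorems 3.1 and 4.1. □

## 5 Characterizations of the cones

It remains to find the factorizations of each type. The first result is a form of the Maschke–Pick–Berwald theorem, which characterizes quadrics by their cubic form; see [11]. We give a proof because no smoothness is available at the outset.

**Theorem 5.1** *Let $n\ge4$. A two-term factorization has one of the two types if and only if, in suitable linear coordinates, $K=\mathcal K^n$, $e=(1,0)$ and $q=\nu\|\cdot\|$ with $\nu>0$. It has type $+$ exactly when $\nu\ge2$, and type $-$ exactly when $\nu\le2$.*

*Proof* The displayed factorizations satisfy (3) and have $T=(\nu-2)\|\cdot\|$. Conversely, assume one of the two types, so that $q$ is locally Lipschitz. For $\xi\ne0$, set

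$$B(\xi,\eta)=q(\xi)^3\,\frac{d^2}{dt^2}p(\xi+t\eta)\Big|_{t=0}.$$

By homogeneity, $B(\xi,\eta)$ is unchanged when a multiple of $\xi$ is added to $\eta$, and it vanishes when $\eta\in\mathbb R\xi$. For independent $\xi,\eta$, the law (3) gives

$$B(\xi,\eta)=B(\xi,\eta-\xi)=B(\eta,\eta-\xi)=B(\eta,\xi).$$

By Alexandrov's theorem, $B(\xi,\cdot)$ is a quadratic form for all $\xi$ in a set $\Omega$ of full measure. Choose finitely many $\xi_j\in\Omega$ and quadratic forms $\omega_j$ such that every quadratic form $\omega$ equals $\sum_j\omega(\xi_j)\omega_j$. For $\xi\in\Omega$,

$$B(\xi,\eta)=\sum_jB(\xi_j,\xi)\,\omega_j(\eta)=\eta^TH(\xi)\eta,$$

where $H$ is a symmetric matrix of polynomials.

Since $p$ is $C^2$ on lines missing the origin, Fubini's theorem gives $\nabla^2p=q^{-3}H$ in the sense of distributions away from $0$. Hence $p$ is $C^2$ there. By (3), the kernel of $H(\xi)$ is exactly $\mathbb R\xi$, so $H$ has rank $n-2\ge2$.

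The symmetry of third derivatives shows that $z=\nabla\ln q^{-3}$ satisfies

$$z_kH_{ij}-z_iH_{kj}=\partial_iH_{kj}-\partial_kH_{ij}\qquad\text{a.e.} \tag{9}$$

The left side is an injective linear function of $z$, because it vanishes only when $z$ is parallel to every column of $H$. Thus $z$ agrees almost everywhere with a smooth function. It follows that $q$, and then $p$, are smooth away from $0$.

Let subscripts denote partial derivatives. Differentiating (3) and polarizing gives

$$qp_{ijk}+q_ip_{jk}+q_jp_{ik}+q_kp_{ij}=0.$$

Differentiate once more, in the $l$th variable. The terms containing third or fourth derivatives of $p$ add up to a tensor symmetric in all four indices. Therefore

$$q_{il}p_{jk}+q_{jl}p_{ik}+q_{kl}p_{ij}$$

is also symmetric in all four indices. Put $S=\nabla^2q$ and $G=\nabla^2p$. Evaluating this tensor on $(y,y,y,y')$ and on $(y,y,y',y)$ yields

$$(y^TGy)\,Sy=(y^TSy)\,Gy.$$

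Both matrices annihilate $\xi$, and $G$ is positive definite on $\xi^\perp$. Every nonzero vector in $\xi^\perp$ is thus an eigenvector of $G^{-1}S$. Hence $S=\nu G$ for a smooth scalar function $\nu$.

The symmetry of third derivatives now gives $\nu_kp_{ij}=\nu_ip_{kj}$. As in (9), this forces $\nabla\nu=0$. So $q-\nu p$ is linear, and Lemma 2.1 finishes the proof. □

The rank argument fails when $n=3$, and so does the conclusion. In polar coordinates on $\mathbb R^2$, write $p=r\hat p(\theta)$. The function $\hat p$ is the support function of the convex body $D=\{\ell:\ell\le p\}$, which is affinely equivalent to the cross-section $\{\phi\in K^*:\phi(e)=1\}$. When $\hat p$ is $C^2$, the radius of curvature of $\partial D$ is $\varrho=\hat p+\hat p''$.

**Theorem 5.2** *Let $n=3$. A two-term factorization has type $\varepsilon$ if and only if $\hat p\in C^2$, $\varrho>0$, and there is a constant $\kappa>0$ such that, with $\sigma=\varrho^{-1/3}$,*

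$$q=\kappa r\sigma(\theta)\qquad\text{and}\qquad\varepsilon\big(\kappa(\sigma+\sigma'')-2\varrho\big)\ge0 \tag{10}$$

*in the sense of distributions.*

*Proof* Along a line $\xi+t\eta$ missing the origin, the second derivative of a function $r\psi(\theta)$ is

$$\det(\xi,\eta)^2\,r^{-3}(\psi+\psi'').$$

Write $q=r\hat q(\theta)$. Then (3) holds exactly when $\hat p\in C^2$ and $\hat q^3\varrho$ is a positive constant on every open half-circle, and hence on the whole circle. The same formula, applied to $T=r(\kappa\sigma-2\hat p)$, shows that $\varepsilon T$ is convex exactly when the inequality in (10) holds. □

The inequality in (10) has a classical meaning. Suppose that $\hat p\in C^4$ and $\varrho>0$. Parametrize $\partial D$ as $X(s)$ by affine arclength $ds=\varrho^{2/3}d\theta$, and let $\mathbf t$ be the unit tangent. Then $X_s=\mathbf t/\sigma$, and two more differentiations give

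$$X_{sss}=-kX_s,\qquad k=(\sigma+\sigma'')/\varrho .$$

Thus $k$ is the *affine curvature* of $\partial D$, and the inequality in (10) reads $\varepsilon(\kappa k-2)\ge0$. Ovals with $k>0$ are the elliptically curved ovals of Blaschke [1]. Since $\int k\varrho\,d\theta=\int\sigma\,d\theta>0$, we always have $\max k>0$. Combining these facts with Theorem 3.1 and Corollary 4.1 gives the following.

**Corollary 5.1** *Let $n=3$, fix $e\in\operatorname{int}K$, and suppose that $\hat p\in C^4$ and $\varrho>0$.*

(a) *There is always a two-term factorization for which every convex SOC-monotone function is $K$-monotone. The factorizations with this property are $q=\kappa r\sigma$ with $0<\kappa\le2/\max k$.*

(b) *There is a two-term factorization for which $\sqrt t$ is $K$-monotone if and only if $\partial D$ has positive affine curvature everywhere. The factorizations with this property are $q=\kappa r\sigma$ with $\kappa\ge2/\min k$. For each of them, every concave SOC-monotone function is $K$-monotone and every SOC-convex function is $K$-convex.*

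In particular, (b) applies whenever $\hat p$ is sufficiently close to the constant $1$ in the $C^4$ norm.

## 6 Examples and applications

We illustrate the results with the circular cones, a non-symmetric cone, and several standard cones of conic optimization.

**Example 6.1** For the circular cone of half-angle $\vartheta$, the factorization of [16] has

$$p=\cot\vartheta\,\|\cdot\|,\qquad q=(\cot\vartheta+\tan\vartheta)\|\cdot\|.$$

Thus $\nu=\sec^2\vartheta$. It has type $+$ for $\vartheta\ge\pi/4$ and type $-$ for $\vartheta\le\pi/4$. This is the case studied in [17, 18].

**Example 6.2** Let $e=(1,0,0)$, $\nu>0$, and

$$K=\left\{(x_1,y,z):x_1\ge\frac{5y^2+4z^2}{\sqrt{y^2+z^2}}\right\},\qquad q(y,z)=\nu\,\frac{(y^2+z^2)^{5/6}}{(y^2+2z^2)^{1/3}},$$

where both fractions are taken to be $0$ at the origin. *Then $K$ is not a symmetric cone, and $\sqrt t$ is $K$-monotone if and only if $\nu\ge18$.*

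Indeed, $\hat p=4+\cos^2\theta$, so $\varrho=3\omega$ with $\omega=1+\sin^2\theta\in[1,2]$. Hence $K$ is convex, and $q=\nu r\omega^{-1/3}$ has the form required in (10). Since $\omega''=6-4\omega$,

$$\omega^{-1/3}+(\omega^{-1/3})''=\omega^{-4/3}\left(\frac{7\omega-6}3+\frac{4(\omega')^2}{9\omega}\right)\ge\frac\omega3 .$$

Here we used $7\omega-6\ge\omega^3\ge\omega^{7/3}$ on $[1,2]$. Equality holds at $\theta=0$. Type $+$ requires $\nu$ times the left side to be at least $6\omega$, which is equivalent to $\nu\ge18$.

The inequality is strict at $\theta=\pi/2$, so the affine curvature is not constant. Thus $D$ is neither an ellipse nor a triangle, and $K$ is not linearly isomorphic to a symmetric cone.

In this example, for $\nu\ge18$, the map $x\mapsto\lambda_1^{-1}u^{(1)}+\lambda_2^{-1}u^{(2)}$ reverses the order on $\operatorname{int}K$ and is homogeneous of degree $-1$. By Walsh's theorem [15], it cannot be an order anti-automorphism of $\operatorname{int}K$.

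**Example 6.3** Suppose that a cone has a two-term factorization with a non-affine monotone or convex function. By Theorems 5.1 and 5.2, either it is linearly isomorphic to the SOC, or it is three-dimensional and its compact cross-sections have $C^2$ boundaries of positive curvature. The following cones in dimensions $n\ge3$ fail this test:

- polyhedral cones;
- $p$-order cones with exponent different from $2$;
- three-dimensional power cones with exponent different from $1/2$;
- the exponential cone.

On each of them, for every choice of $e$ and $q$, only affine functions are $K$-monotone or $K$-convex.

Finally, consider the reformulation used in [3, Section 5]. Let $\varphi$ be one of $\ln(1+t)$, $2\sqrt{1+t}-2$ and $t/(1+t)$ on $(-1,\infty)$. Since $\varphi$ is increasing, $\lambda_1(\varphi^K(x))=\varphi(\lambda_1(x))$. So for every two-term factorization, a constraint $A\zeta+b\in K$ is equivalent to $\varphi^K(A\zeta+b)\in K$.

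By Theorem 4.1, the map $\varphi^K$ is $K$-concave exactly in type $+$. In that type, adding the term $-\phi\big(\varphi^K(A\zeta+b)\big)$ to a convex objective gives a convex Lagrangian for every multiplier $\phi\in K^*$. This convexity is therefore available on the non-symmetric three-dimensional cones of Corollary 5.1(b). In dimensions $n\ge4$, a two-term factorization makes $\varphi^K$ $K$-concave only on linear images of the second-order cone.
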